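# The Singular Values of a ResNet Jacobian Count Cache Misses

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomly initialized ResNet of depth $L$, with blocks $h_l=\phi(h_{l-1}+\tau W_lh_{l-1})$, has a Jacobian of bounded spectral norm when $\tau=O(1/\sqrt L)$. That bound leaves the other singular values undetermined. We show that they are governed by optimal offline caching, with the closed ReLU gates as requests. At any fixed size, each nonzero singular value has order $\tau^N$ as $\tau\to0$, where $N$ is the number of misses saved by one additional cache slot. We then solve the caching problem for large networks, assuming only polylogarithmic width. For $\tau\ll1/\sqrt L$, the spectrum between layers $a$ and $b$ of order $L$ is quantized on the logarithmic scale. It splits into clusters at the integer powers of $\tau\sqrt L$, and their masses are the negative second differences of $\frac N\pi\arccos\big((a/b)^{1/(2N)}\big)$. For the whole residual stack with $\tau=L^{-\beta}$ and $\beta\ge1/2$, a quarter of the singular values vanish. Another quarter have size $L^{-\Theta(\log L)}$ and follow an explicit limit law.

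## 1 Introduction

The residual network of He et al. (2016a) applies a ReLU after adding the skip connection to the residual branch. Allen-Zhu et al. (2019) and Zhang et al. (2019) study it through the block

$$h_l=\phi(h_{l-1}+\tau W_lh_{l-1}),\tag{1}$$

where $\phi$ is the ReLU, $W_l$ is a Gaussian $m\times m$ matrix and $\tau$ scales the branch. Back-propagation from layer $b$ to layer $a$ multiplies by the transpose of

$$J=D_b(I+\tau W_b)\cdots D_{a+1}(I+\tau W_{a+1}),\tag{2}$$

where the diagonal matrix $D_l$ records the open gates. The central estimate of Zhang et al., their Lemma 1, bounds the largest singular value of $J$ when $\tau$ is at most a small multiple of $1/\sqrt L$.

If no activation follows the addition, the spectrum concentrates at $1$ as $\tau^2L\to0$. In (1), however, a closed gate cuts the skip connection. A perturbation carried by a neuron that is about to close survives only by moving to another neuron through the branch, and a small $\tau$ makes every move expensive. This suggests a question.

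"How small are the small singular values of $J$, and how many are there of each size?"

We answer it on the logarithmic scale throughout the range $\tau\le1/\sqrt L$.

- At every fixed width and depth, the orders in $\tau$ of all singular values are given by the miss curve of optimal offline caching (Theorem 1).
- For $\tau\ll1/\sqrt L$, including $\tau=1/L$, the spectrum of an interior segment clusters at the integer powers of $\tau\sqrt L$. We find the mass of every cluster (Theorem 2). The condition on $\tau$ is sharp (Theorem 4).
- For the whole stack, and any segment with $b/(a+1)\to\infty$, the clusters merge into an explicit continuous law. This also holds at $\tau=1/\sqrt L$ (Theorem 3).

The main technical step is to bound products of singular values from below. Such a product is a signed sum over all the ways of routing perturbations around closed gates, so cancellation must be excluded. We do this by turning any cache schedule into a supermartingale built from inverse Gram determinants. Linear programming duality shows that the best schedule matches a simple upper bound. The arcsine law for Brownian motion then evaluates both bounds.

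### 1.1 Related works

Pennington et al. (2017) computed Jacobian spectra of feedforward networks by free probability. The closest results to ours are those of Tarnowski et al. (2019) and Ling et al. (2018), who extended the method to residual networks. Their skip connections are not gated, and their limit spectra stay away from zero in the stable range. Marion et al. (2022) study the depth scaling of such blocks.

He et al. (2016b) argued that a ReLU after the addition obstructs propagation. Gadhikar and Burkholz (2022) designed a structured initialization that restores isometry. Loss of rank with depth is studied by Feng et al. (2022) and Everett (2026). Haas et al. (2026) compute Lyapunov exponents of gated Gaussian products, and Beenakker (2025) and Lee (2026) treat Haar matrices interleaved with projections. In these last three works every layer mixes all coordinates, so only the number of closed gates matters. In (2), their identities and their order determine the spectrum.

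That leading exponents of generic minors solve a combinatorial optimization problem is classical (Gansner, 1981; Hook, 2015). Theorem 1 is an instance of this principle, and it identifies the problem as that of Belady (1966). Genericity gives no control as $m$ and $L$ grow, which is the difficulty in Theorems 2 and 3.

We borrow several tools:

- phase bounds for caching (Sleator and Tarjan, 1985) and its interval-packing formulation (Bar-Noy et al., 2001);
- Gaussian conditioning (Bolthausen, 2014) and mean-field coupling (Sznitman, 1991);
- the device of Zhang et al. of discarding a gate before taking an expectation.

Lemma 2 is a weighted, quantitative form of the superharmonicity of inverse Gram determinants (Matsuda and Komaki, 2015).

### 1.2 Paper Organization

Section 2 fixes notation and Section 3 states the results. Section 4 explains the proof and states its key lemmas. Section 5 evaluates the limit laws, and Section 6 concludes. Complete proofs are in the appendices.

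## 2 Preliminaries

We use the model of Zhang et al. (2019) at initialization, with a fixed unit input $x$.

- The input layer is $h_0=\phi(Ax)$.
- The residual layers are $g_l=h_{l-1}+\tau W_lh_{l-1}$ and $h_l=\phi(g_l)\in\mathbb R^m$, for $1\le l<L$.
- All entries of $A$ and the $W_l$ are independent $\mathcal N(0,2/m)$ variables.

The layers after the residual stack play no role here.

Let $R_l=\{i:(g_l)_i<0\}$ be the set of closed gates. Write $P_S$ for the coordinate projection onto $S\subseteq[m]$, so that $D_l=P_{R_l^c}$. For an interval of layers $T=(a,b]$ with $0\le a<b<L$, let $J_T$ be the product (2), and put

$$R_T=\bigcup_{l\in T}R_l,\qquad D_T=\prod_{l\in T}D_l=P_{R_T^c}.$$

We abbreviate $J=J_{(a,b]}$. Singular values are listed in increasing order, $\sigma_1\le\dots\le\sigma_m$, and we write

$$\operatorname{vol}_r(X)=\sigma_{r+1}(X)\cdots\sigma_m(X).$$

**Caching.** A cache holds $r$ neurons and must contain $R_l$ at layer $l$. Its initial content is free, and each later insertion is a miss. The least number of misses is

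$$\mathrm{OPT}(r)=\min\sum_{l=a+1}^b|K_l\setminus K_{l-1}|.$$

The minimum is over $r$-element sets $K_a,\dots,K_b\subseteq[m]$ with $K_l\supseteq R_l$ for $a<l\le b$.

Our results for large networks use the following regime.

**Assumption 1.** The depth $L$ tends to infinity. The parameters $m,\tau,a,b$ are deterministic functions of $L$, with $m\ge\log^5L$ and $0<\tau\le1/\sqrt L$.

We say that $J$ *has limit law $\nu$ at scale $\kappa$* if the empirical distribution of the $m$ numbers $\kappa^{-1}\log(1/\sigma_r(J))$ converges to $\nu$, weakly on $[-\infty,\infty]$ and in probability. "With high probability" means with probability tending to one. Finally, set

$$w(x)=\frac1\pi\arccos e^{-x/2},\qquad p_l=\frac12\binom{2l}{l}4^{-l}.$$

## 3 Characterization of the Jacobian Spectrum

We begin with networks of fixed size.

**Theorem 1.** Fix $m,L,a,b$. For almost every initialization, the sets $R_l$ do not depend on $\tau$ once $\tau>0$ is small enough. Define $\mathrm{OPT}$ from these sets, and let $r_0=\max_{a<l\le b}|R_l|$. Then, as $\tau\to0$,

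$$\sigma_r(J)=0\quad(r\le r_0),\qquad \sigma_r(J)=\Theta\big(\tau^{\mathrm{OPT}(r-1)-\mathrm{OPT}(r)}\big)\quad(r>r_0).$$

*Proof.* See Appendix B.

The constants in Theorem 1 depend on the network. In a deep network, a perturbation has many layers in which to move, and the factor paid for a miss near layer $l$ becomes $\tau\sqrt l$. This leads to our main result.

**Theorem 2.** Under Assumption 1, suppose that $a\to\infty$, $\log(b/a)\to\Lambda\in(0,\infty)$ and $\tau^2b\to0$. Put $f(0)=0$ and

$$f(N)=Nw(\Lambda/N)=\frac N\pi\arccos e^{-\Lambda/(2N)}.$$

Then $J$ has a limit law $\nu$ at scale $\kappa=\log\frac1{\tau\sqrt b}$. This law is supported on $\{0,1,2,\dots\}$, and

$$\nu(\{N,N+1,\dots\})=f(N)-f(N-1)\qquad(N\ge1).$$

*Proof.* Section 4.3 gives an outline, and Appendix F gives the details.

Thus all but $o(m)$ singular values have the form $(\tau\sqrt b)^{N+o(1)}$ with $N$ an integer. Every integer $N\ge0$ receives positive mass, because $f$ is strictly concave and $f(1)<1$.

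**Corollary 1.** Let $\tau=1/L$, $a=\lfloor L/2\rfloor$, $b=L-1$ and $m\ge\log^5L$. If $(N-1)/2<\gamma<N/2$ for an integer $N\ge1$, then the fraction of singular values below $L^{-\gamma}$ converges in probability to $f(N)-f(N-1)$, with $\Lambda=\log2$.

The numerical rank is therefore a staircase function of the precision. We next consider segments that span many scales of depth.

**Theorem 3.** Under Assumption 1, suppose that $b/(a+1)\to\infty$. Suppose also that either $a$ is fixed, in which case put $p=p_{a+1}$, or $a\to\infty$, in which case put $p=0$. Then $J$ has a limit law $\nu$ at scale

$$\kappa=\log\frac b{a+1}\cdot\log\frac1{\tau\,((a+1)b)^{1/4}}.$$

This law is supported on $[0,\infty]$, has mass $1/2$ at $0$, and satisfies $\nu((y,\infty])=\max\{p,\psi(y)\}$ for $y>0$, where

$$\psi(y)=\frac1\pi\arccos e^{-1/(2y)}-\frac1{2\pi y\sqrt{e^{1/y}-1}}.$$

Moreover, $m^{-1}\dim\ker J\to p$ in probability.

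*Proof.* See Appendix F.

**Corollary 2.** Let $J$ be the Jacobian of the whole residual stack, with $\tau=L^{-\beta}$, $\beta\ge1/2$ and $m\ge\log^5L$. Asymptotically, a quarter of its singular values are zero and half are $e^{o(\log^2L)}$. The remaining quarter are

$$\exp\big(-y\,(\beta-\tfrac14)\log^2L\big),$$

where $y$ has density $-\psi'$ on $(0,y_*)$ and $y_*\approx0.515$ solves $\psi(y_*)=1/4$.

The same method shows that the hypothesis $\tau^2b\to0$ in Theorem 2 is needed for a positive fraction of the singular values to tend to zero.

**Theorem 4.** Under Assumption 1, suppose that $a\to\infty$, $\log(b/a)\to\Lambda\in(0,\infty)$ and $\liminf\tau^2b>0$. Then $1/\sigma_{\lceil\epsilon m\rceil}(J)$ is bounded in probability for every $\epsilon\in(0,1)$.

*Proof.* See Appendix G.

Zhang et al. show that the exponent in $\tau=L^{-1/2}$ cannot be raised without explosion. Theorems 2 and 4 show that lowering it also has a cost: interior segments lose a positive fraction of their numerical rank.

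## 4 Proof Roadmap and Key Steps

### 4.1 Proof Roadmap and Main Challenges

We estimate $\operatorname{vol}_r(J)$ and recover individual singular values by taking differences in $r$. To carry an $(m-r)$-dimensional volume through the network, we assign it $m-r$ open neurons at each layer. The $r$ unused neurons form the cache. Changing this assignment uses the residual branch and counts as a miss.

There are three difficulties. The contributions of different assignments may cancel. The gates depend on the weights, and a good schedule depends on future gates. Finally, the caching problem itself must be solved for the random requests that the network generates.

### 4.2 Key Steps to Solve Main Challenges

**Every partition bounds the volume from above.** Over an interval $T$, at least $|R_T|-r$ of the carried directions must use the branch.

**Lemma 1.** Let $\tau^2L\le1$, and let $T_1,\dots,T_N$ be a deterministic partition of $(a,b]$ into intervals. There is a random variable $Z\ge0$ with $\mathbb EZ\le7N$ such that, for every $r$,

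$$-\log\operatorname{vol}_r(J)\ge\sum_{j=1}^N(|R_{T_j}|-r)_+\log\frac1{\tau\sqrt{|T_j|}}-mZ.$$

**Every schedule bounds the volume from below.** The next inequality excludes cancellation. If a quadratic form has spare rank, then a Gaussian layer adds a multiple of the identity to that form, with no further loss.

**Lemma 2.** Let $C\succeq0$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_m$, and put $\chi_k(C)=\sum_{j>k}\lambda_j-3\lambda_1$. Let $V\in\mathbb R^{m\times k}$, and let $W$ have independent $\mathcal N(0,2/m)$ entries. If $0\le z\le2\tau^2\chi_k(C)/m$, then

$$\mathbb E\det\big(V^\top(I+\tau W)^\top C(I+\tau W)V\big)^{-1}\le\det\big(V^\top(C+zI)V\big)^{-1}.$$

We apply this after conditioning on the forward pass $\mathcal G$, which is defined precisely in Appendix A. The gates, and hence the schedule, are then fixed.

**Lemma 3.** Under Assumption 1, there is a $\mathcal G$-measurable $\omega=O_{\mathbb P}(\log L)$ with the following property. Let $a\le l_0<\dots<l_n=b$ and $T_j=(l_{j-1},l_j]$. Let $K_j\supseteq R_{T_j}$ be $\mathcal G$-measurable sets, with $K_{n+1}=K_n$. Suppose that

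$$s\ge32(1+n\omega)^2,\qquad |K_j\cup K_{j+1}|\le r-s\ \ (1\le j\le n),\qquad |R_l|\le r-s\ \ (a<l\le l_0).$$

Put $z=\tau^2s/(4m)$. Then, with conditional probability at least $1-e^{-m}$,

$$-\log\operatorname{vol}_r(J)\le\frac12\sum_{j=1}^n|K_{j+1}\setminus K_j|\log\frac1{z|T_j|}+2m+m(l_0-a)\log\frac1z.$$

**The best schedule matches the best partition.** This is a form of interval-packing duality.

**Lemma 4.** Let $U_1,\dots,U_n\subseteq[m]$, and let $q\ge0$ be an integer. There are sets $K_j\supseteq U_j$ with $|K_j\setminus U_j|\le q$, $K_{j+1}\setminus K_j\subseteq U_{j+1}$ and $K_n=U_n$, such that

$$\sum_{j<n}|K_{j+1}\setminus K_j|\le\max_{\mathcal P}\sum_{E\in\mathcal P}\Big(\Big|\bigcup_{j\in E}U_j\Big|-q\Big).$$

Here $\mathcal P$ ranges over families of disjoint intervals in $[n]$, including the empty family.

**The requests obey an arcsine law.** Each neuron approximately follows a reflected random walk, and half of these walks start at zero.

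**Lemma 5.** Under Assumption 1, fix $d,\eta>0$. There is a constant $l_*$ with the following property. Let $l_*\le l_0<\dots<l_n<L$ be deterministic, with $l_j/l_{j-1}\ge1+d$. With high probability, all pairs $l<l'$ of these points satisfy

$$\Big|\frac{|R_{(l,l']}|}m-w\Big(\log\frac{l'}l\Big)\Big|\le\eta+\tau\sqrt{l'},\qquad \frac{|R_{(l,l']}|}m\le\eta+2\sqrt{\frac{l'}l-1}.\tag{3}$$

Also, $|R_l|/m\to p_l$ in probability for each fixed $l$, and with high probability no $h_l$ is zero.

### 4.3 Outline Proof of Theorem 2

Let $r\approx\epsilon m$. Cut $(a,b]$ into $N$ intervals of equal logarithmic length. Lemmas 1 and 5 show that $-\log\operatorname{vol}_r(J)/(m\kappa)$ is asymptotically at least $f(N)-N\epsilon$.

Since $w$ is concave, no other family of $N$ intervals does better. Lemma 4 therefore supplies a schedule with about $m\max_N(f(N)-N\epsilon)$ misses, and Lemma 3 charges about $\kappa$ for each miss. Hence

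$$\frac{-\log\operatorname{vol}_r(J)}{m\kappa}\longrightarrow\max_{N\in\{0,1,\dots\}}\big(f(N)-N\epsilon\big).$$

The limit is piecewise linear in $\epsilon$ with integer slopes. Up to sign, these slopes are the exponents of the singular values.

## 5 Numerical Illustration

The tables below evaluate the limit formulas; they are not simulations. For the second half of the network, where $\Lambda=\log2$, Theorem 2 gives the following masses.

| Exponent of $\tau\sqrt L$ | 0 | 1 | 2 | 3 | at least 4 |
|---|---|---|---|---|---|
| Fraction of the spectrum | 0.750 | 0.136 | 0.028 | 0.014 | 0.072 |

For the whole stack, Corollary 2 gives the following fractions of singular values below $\exp(-y(\beta-\frac14)\log^2L)$.

| $y$ | 0.1 | 0.2 | 0.3 | 0.4 | 0.5 | at least $y_*$ |
|---|---|---|---|---|---|---|
| Fraction | 0.487 | 0.408 | 0.337 | 0.289 | 0.254 | 0.250 |

The scales $\kappa$ grow slowly with $L$, so the clusters may overlap at practical depths.

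## 6 Conclusion

When the ReLU follows the addition, the small singular values of a ResNet Jacobian measure the cost of routing perturbations around closed gates. Optimal caching gives this cost exactly, and the arcsine law turns it into explicit spectra.

These results concern initialization. They do not conflict with the convergence theorem of Zhang et al., whose gradient lower bound uses only the last layer. The small singular values in Theorems 2 and 3 arise from neurons that the input layer switches off, so they describe perturbations of hidden states rather than of $x$. We have not determined the shape of each cluster on the linear scale, or how the clusters change during training.

## A Useful Facts

**Volumes.** The number $\operatorname{vol}_r(X)$ is the operator norm of the $(m-r)$-th exterior power of $X$. It is therefore submultiplicative. Its square is at least $\det(V^\top X^\top XV)$ for every $V$ with $m-r$ orthonormal columns. Since $\log t\le t^2/2$, any product of singular values of $X$ with distinct indices is at most $\exp(\|X\|_F^2/2)$. We also use Mirsky's inequality,

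$$\sum_j(\sigma_j(X)-\sigma_j(Y))^2\le\|X-Y\|_F^2.$$

**The function $w$.** We have $w'(x)=1/(2\pi\sqrt{e^x-1})$. Thus $w$ increases from $0$ to $1/2$, is strictly concave and subadditive, and satisfies $w(x)\le\sqrt x/\pi$.

**The forward pass.** Put $\hat h_l=h_l/\|h_l\|$, with $\hat h_l=e_1$ if $h_l=0$. Choose a matrix $O_l$, as a measurable function of $h_l$, whose columns are an orthonormal basis of $\hat h_l^\perp$.

By rotation invariance, $(W_l\hat h_{l-1},W_lO_{l-1})$ has independent $\mathcal N(0,2/m)$ entries and is independent of $A,W_1,\dots,W_{l-1}$. Hence the vectors $\xi_l=\sqrt{m/2}\,W_l\hat h_{l-1}$ are independent standard Gaussians. Let

$$\mathcal G=\sigma(A,\xi_1,\dots,\xi_{L-1}).$$

All $h_l$ and $D_l$ are $\mathcal G$-measurable. The matrices $W_lO_{l-1}$ are independent of one another and of $\mathcal G$. Consequently, given $\mathcal G$ and the earlier weights, $W_l$ acts on $\hat h_{l-1}^\perp$ as a fresh Gaussian matrix.

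## B Networks of Fixed Size and the Proof of Theorem 1

By induction on $l$, each coordinate of $g_l$ is a polynomial in $\tau$ for all small $\tau>0$, so its sign is eventually constant. There are finitely many gate patterns. It therefore suffices to prove the result for each deterministic pattern and almost all weights.

One factor of $J$ has rank at most $m-r_0$, so $\sigma_r(J)=0$ for $r\le r_0$.

Now let $r_0\le r<m$. By Cauchy–Binet, a minor of order $m-r$ is

$$\det J[S_b,S_a]=\sum_{S_{a+1},\dots,S_{b-1}}\ \prod_{l=a+1}^b\mathbf 1_{\{S_l\cap R_l=\emptyset\}}\det(I+\tau W_l)[S_l,S_{l-1}].$$

The admissible chains are exactly the complements of the cache schedules $(K_l)$. Put $d_l=|K_l\setminus K_{l-1}|$. Taking the Schur complement of the block indexed by $S_l\cap S_{l-1}$ gives

$$\det(I+\tau W_l)[S_l,S_{l-1}]=\pm\tau^{d_l}\det W_l[S_l\setminus S_{l-1},\,S_{l-1}\setminus S_l]+O(\tau^{d_l+1}).$$

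Every minor is therefore $O(\tau^{\mathrm{OPT}(r)})$.

Take $S_a$ and $S_b$ from an optimal schedule. Each monomial in the leading coefficient of a chain identifies the sets $S_l\setminus S_{l-1}$ and $S_{l-1}\setminus S_l$ for all $l$. Together with $S_a$, it identifies the chain. Different chains thus contribute different monomials, and the coefficient of $\tau^{\mathrm{OPT}(r)}$ is a nonzero polynomial in the weights. It is nonzero almost surely.

Hence $\operatorname{vol}_r(J)=\Theta(\tau^{\mathrm{OPT}(r)})$, which also holds trivially for $r=m$. The theorem follows from $\sigma_r=\operatorname{vol}_{r-1}/\operatorname{vol}_r$. ∎

## C The Forward Process and the Proof of Lemma 5

**Step 1: comparison with independent neurons.** The vector $X_l=\sqrt m\,h_l$ satisfies

$$X_l=\phi(X_{l-1}+\sqrt2\tau\|h_{l-1}\|\xi_l).$$

The coordinates of $X_0$ are independent copies of $\phi(\mathcal N(0,2))$. Define a process with independent, identically distributed coordinates by

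$$X^\circ_0=X_0,\qquad X_l^\circ=\phi(X^\circ_{l-1}+\sqrt2\tau\rho_{l-1}\xi_l),\qquad \rho_l^2=\mathbb E(X^\circ_{l,1})^2.$$

Then $\rho_0=1$. Jensen's inequality and $\phi(t)^2\le t^2$ give

$$\rho_{l-1}^2\le\rho_l^2\le(1+2\tau^2)\rho_{l-1}^2.$$

In particular, $1\le\rho_l^2\le e^{2\tau^2l}\le e^2$.

Let $S_l$ and $S_l^\circ$ be the unreflected walks that start at $X_0$ and have increments $\sqrt2\tau\|h_{l-1}\|\xi_l$ and $\sqrt2\tau\rho_{l-1}\xi_l$. Coordinatewise,

$$X_l=S_l-\min(0,S_0,\dots,S_l),\tag{4}$$

and likewise for $X_l^\circ$. Thus $X^\circ_{l,1}$ has a bounded fourth moment, and $\mathbb E(\|X_l^\circ\|/\sqrt m-\rho_l)^2=O(1/m)$.

Put $e_l=\mathbb E\|X_l-X_l^\circ\|^2/m$ and $\delta_l=\mathbb E(\|h_l\|-\rho_l)^2$. Since $\phi$ is 1-Lipschitz,

$$e_l\le e_{l-1}+2\tau^2\delta_{l-1},\qquad \delta_l\le2e_l+O(1/m).$$

It follows that $\delta_l=O(1/m)$ uniformly in $l$. Zero is an absorbing state and $\mathbb P(h_{L-1}=0)\le\delta_{L-1}$, so with high probability no $h_l$ vanishes.

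Fix $\gamma>0$. By Doob's inequality, for each $l'$, the expected number of neurons $i$ with

$$\max_{j\le l'}|S_{j,i}-S^\circ_{j,i}|>\gamma\tau\sqrt{l'}$$

is $O(\gamma^{-2})$. There are $O(\log L)$ grid points. With high probability, only $o(m)$ neurons are exceptional at some grid point.

**Step 2: the closing probability.** By (4), a neuron belongs to $R_{(l,l']}$ exactly when its value of

$$G=\min_{l<j\le l'}S_j-\min(0,S_0,\dots,S_l)$$

is negative. Define $G^\circ$ in the same way from $S^\circ$. For a neuron that is not exceptional, $|G-G^\circ|\le2\gamma\tau\sqrt{l'}$.

Represent one coordinate as $S_j^\circ=X_0+B(u_j)$, where $B$ is a Brownian motion and $u_j=2\tau^2\sum_{t<j}\rho_t^2$. Write $u=u_l$ and $u'=u_{l'}$. Let $G^B$ be the continuous analogue of $G^\circ$, with minima over $[u,u']$ and $[0,u]$.

The variable $G^B$ is the sum of two independent terms. The first is reflected Brownian motion at time $u$. It has the law of $|X_0+B(u)|$, which is an equal mixture of $|\mathcal N(0,u)|$ and $|\mathcal N(0,u+2)|$. The second is $\min_{[u,u']}(B-B(u))$, which has the law of $-|\mathcal N(0,u'-u)|$. Therefore

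$$\mathbb P(G^B<0)=w\Big(\log\frac{u'}u\Big)+w\Big(\log\frac{u'+2}{u+2}\Big).\tag{5}$$

The bounds on $\rho_t$ give

$$0\le\log\frac{u'}u-\log\frac{l'}l\le2\tau^2l',\qquad \log\frac{u'+2}{u+2}\le2\tau^2l',\qquad \frac{u'}u-1\le e^2\Big(\frac{l'}l-1\Big).$$

Since $w$ is subadditive and $w(x)\le\sqrt x/\pi$, the probability (5) is within $\tau\sqrt{l'}$ of $w(\log(l'/l))$. It is also at most $2\sqrt{l'/l-1}$.

**Step 3: concentration.** The density of $G^B$ is at most $(u'-u)^{-1/2}=O_d(1/(\tau\sqrt{l'}))$. The difference $|G^\circ-G^B|$ is at most twice the largest oscillation of $B$ on an interval $[u_{j-1},u_j]$ with $j\le l'$. This oscillation has expectation $O(\tau\sqrt{\log(2l')})$. Choosing first $\gamma$ small and then $l_*$ large gives

$$\big|\mathbb P(G^\circ<\pm2\gamma\tau\sqrt{l'})-\mathbb P(G^B<0)\big|\le\eta/2.$$

The variables $G^\circ$ are independent across neurons. Hoeffding's inequality and a union bound over the $O(\log^2L)$ pairs prove (3).

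Finally, fix $l$ and apply the same comparison to $(l-1,l]$. On $\{X_0>0\}$, we have $G^\circ/\tau\to\infty$. On $\{X_0=0\}$, the variable $G^\circ/\tau$ converges to the corresponding functional of a Gaussian walk with identically distributed steps, and this limit has no atom at zero. By time reversal, it is negative with the probability that the first $l$ partial sums are all negative. Sparre Andersen's theorem gives the value $\binom{2l}l4^{-l}$ (Feller, 1971, Chapter XII). Letting $\gamma\to0$ proves that $|R_l|/m\to p_l$. ∎

## D Volume Upper and Lower Bounds

### D.1 Proof of Lemma 1

Let $T=(a',b']$. We have

$$J_{(a',l]}-D_{(a',l]}=D_l\big(J_{(a',l-1]}-D_{(a',l-1]}+\tau W_lJ_{(a',l-1]}\big).$$

Discard the contraction $D_l$ and then average over $W_l$. The cross term vanishes. The same argument applies to $J_{(a',l]}$ itself, and induction gives

$$\mathbb E\|J_T\|_F^2\le m(1+2\tau^2)^{|T|},\qquad \mathbb E\|J_T-D_T\|_F^2\le m\big((1+2\tau^2)^{|T|}-1\big)\le e^2m\tau^2|T|.\tag{6}$$

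Put $t=\tau\sqrt{|T|}\le1$ and $\Sigma=D_T+t(I-D_T)$. Then

$$\|\Sigma^{-1}J_T\|_F\le\sqrt m+\|J_T-D_T\|_F/t,$$

so $\mathbb E\|\Sigma^{-1}J_T\|_F^2\le(1+e)^2m\le14m$. Moreover,

$$\operatorname{vol}_r(J_T)\le\operatorname{vol}_r(\Sigma)\operatorname{vol}_r(\Sigma^{-1}J_T)\le t^{(|R_T|-r)_+}\exp\big(\|\Sigma^{-1}J_T\|_F^2/2\big).$$

Multiplying over the partition proves the lemma. ∎

### D.2 Proof of Lemma 2

If $V$ has deficient rank, the right side is infinite. Otherwise a QR factorization reduces the claim to the case $V^\top V=I_k$. Then $\tau WV$ has independent $\mathcal N(0,v)$ entries, where $v=2\tau^2/m$.

For $Y\in\mathbb R^{m\times k}$ and $\zeta>0$, put $S=Y^\top CY+\zeta I_k$ and $\Psi(Y,\zeta)=1/\det S$. Differentiation gives $\nabla_Y\log\det S=2CYS^{-1}$ and

$$\tfrac12\Delta_Y\log\det S=\operatorname{tr}(C-CYS^{-1}Y^\top C)\operatorname{tr}S^{-1}-\|CYS^{-1}\|_F^2.$$

Consequently,

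$$\frac{\Delta_Y\Psi}{2\Psi}=-\operatorname{tr}(C-CYS^{-1}Y^\top C)\operatorname{tr}S^{-1}+3\|CYS^{-1}\|_F^2,\qquad \frac{\partial_\zeta\Psi}\Psi=-\operatorname{tr}S^{-1}.$$

The matrix $C^{1/2}YS^{-1}Y^\top C^{1/2}$ lies between $0$ and $I$ and has rank at most $k$. Hence

$$\operatorname{tr}(C-CYS^{-1}Y^\top C)\ge\sum_{j>k}\lambda_j.$$

Also $Y^\top C^2Y\preceq\lambda_1S$, so $\|CYS^{-1}\|_F^2\le\lambda_1\operatorname{tr}S^{-1}$. Combining these bounds,

$$\tfrac12\Delta_Y\Psi-\frac zv\,\partial_\zeta\Psi\le\Big(\frac zv-\chi_k(C)\Big)\Psi\operatorname{tr}S^{-1}\le0.$$

Let $B_t$ be a standard Brownian motion in $\mathbb R^{m\times k}$, and let $\delta>0$. By Itô's formula, $\Psi(V+B_t,\ \delta+z(1-t/v))$ is a bounded supermartingale on $[0,v]$. Compare its expectations at $0$ and $v$, and let $\delta\downarrow0$ by monotone convergence. ∎

### D.3 Proof of Lemma 3

Set $\omega=\infty$ if some $h_l$ is zero. This event has vanishing probability by Lemma 5, and the algebraic identities below are used only on its complement.

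**Step 1: removing the forward direction.** Put

$$Q_l=I-\hat h_l\hat h_l^\top,\qquad \Pi_l=Q_lD_l=D_l-\hat h_l\hat h_l^\top.$$

Both are orthogonal projections. Since $D_l(I+\tau W_l)h_{l-1}=h_l$,

$$Q_lD_l(I+\tau W_l)=\Pi_l(I+\tau W_l)Q_{l-1}.\tag{7}$$

Let $M_T$ be the product of the $\Pi_l$ over $l\in T$, ordered as in (2). Define

$$\omega=\max_T\|M_T-D_T\|_F.$$

To bound $\omega$, let $\bar J_T$ be the ordered product of the matrices $D_l(I+\tau W_l\hat h_{l-1}\hat h_{l-1}^\top)$. Fix $T=(a',b']$ and put $e_l=\mathbb E\|\bar J_{(a',l]}-D_{(a',l]}\|_F^2$. The argument for (6) gives

$$e_l\le e_{l-1}+2\tau^2\,\mathbb E\|\bar J_{(a',l-1]}^\top\hat h_{l-1}\|^2\le e_{l-1}+4\tau^2(1+e_{l-1}).$$

Thus $\mathbb E\|\bar J_T-D_T\|_F^2\le e^4\tau^2|T|$. As in (7), we have $Q_{b'}\bar J_T=M_TQ_{a'}$, and therefore

$$\|M_T-D_T\|_F\le\|\bar J_T-D_T\|_F+2.$$

The left side is subadditive under concatenation of intervals, because all its factors are contractions. Every interval is a union of at most two dyadic intervals of each length. Among the dyadic intervals of one length, the maximum of $\|\bar J_T-D_T\|_F$ has second moment at most $\sum_Te^4\tau^2|T|\le e^4$. Hence $\omega=O_{\mathbb P}(\log L)$.

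Now condition on $\mathcal G$ and put $k=m-r$. Take a $\mathcal G$-measurable matrix $V_a$ with $k$ orthonormal columns perpendicular to $h_a$, to be chosen in Step 4. Set

$$V_l=\Pi_l(I+\tau W_l)V_{l-1}.$$

By (7), $V_b=Q_bJV_a$, so

$$\operatorname{vol}_r(J)^2\ge\det V_b^\top V_b.\tag{8}$$

The columns of $V_{l-1}$ are perpendicular to $h_{l-1}$. By Appendix A, Lemma 2 applies at every layer, conditionally on $\mathcal G$ and the earlier weights.

**Step 2: quadratic forms for the schedule.** Define matrices backwards in $j$ by

$$H_n=P_{K_n^c},\qquad H_j'=P_{K_j^c}(H_j+P_{K_{j+1}}),\qquad H_{j-1}=H_j'M_{T_j}.$$

The rows of $H_j$ indexed by $K_{j+1}$ vanish. Writing $N_j=K_{j+1}\setminus K_j$, we get $P_{N_j}H_j'=P_{N_j}$.

For $T\subseteq T_j$ we have $P_{K_j^c}D_T=P_{K_j^c}$. We also have $H_j'-P_{K_j^c}=P_{K_j^c}(H_j-P_{K_{j+1}^c})$. Backward induction gives

$$\|H_j'M_{(l,l_j]}-P_{K_j^c}\|_F\le(n-j+1)\omega\le n\omega\qquad(l_{j-1}\le l\le l_j).\tag{9}$$

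Fix $j$. For $l_{j-1}\le l\le l_j$, put

$$\Gamma_l=P_{(K_j\cup K_{j+1})^c}+(l_j-l)zP_{N_j},\qquad C_l=(H_j'M_{(l,l_j]})^\top\Gamma_l(H_j'M_{(l,l_j]}).$$

Here $\Gamma_l\preceq I$, because $z|T_j|\le\tau^2L\le1$. For $l\in T_j$, we have

$$C_{l-1}-\Pi_lC_l\Pi_l=zM_{(l-1,l_j]}^\top P_{N_j}M_{(l-1,l_j]}\preceq zI.\tag{10}$$

**Step 3: propagation through one interval.** The matrix $\Pi_lC_l\Pi_l$ is the Gram matrix of $\Gamma_l^{1/2}H_j'M_{(l-1,l_j]}$. By (9), the latter is within $n\omega$ of $\Gamma_l^{1/2}$ in Frobenius norm. At least $k+s$ singular values of $\Gamma_l^{1/2}$ equal $1$. By Mirsky's inequality, at most $4n^2\omega^2$ of the corresponding perturbed values are below $1/2$. Therefore

$$\chi_k(\Pi_lC_l\Pi_l)\ge\frac{s-4n^2\omega^2}4-3(1+n\omega)^2\ge\frac s8.$$

Lemma 2 and (10) show that $\det(V_l^\top C_lV_l)^{-1}$ has nonincreasing expectation for $l_{j-1}\le l\le l_j$.

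At the right endpoint, $C_{l_j}\preceq H_j^\top H_j$. At the left endpoint, $C_{l_{j-1}}=H_{j-1}^\top\Gamma_{l_{j-1}}H_{j-1}$. In this expression, the rows in $N_j$ have weight $z|T_j|$ and all other nonzero rows have weight $1$. Cauchy–Binet gives, for every $V$,

$$\det(V^\top C_{l_{j-1}}V)\ge(z|T_j|)^{|N_j|}\det(V^\top H_{j-1}^\top H_{j-1}V).$$

Writing $\Phi_j=\det(V_{l_j}^\top H_j^\top H_jV_{l_j})$, we obtain

$$\mathbb E[\Phi_j^{-1}\mid\mathcal G]\le(z|T_j|)^{-|N_j|}\,\mathbb E[\Phi_{j-1}^{-1}\mid\mathcal G].\tag{11}$$

**Step 4: the initial layers.** Suppose first that $l_0=a$. By (9) and Mirsky's inequality, $H_0$ has at least $k+1$ singular values that are at least $1/2$. Choose $V_a$ in the span of the corresponding right singular vectors and perpendicular to $h_a$. Then $\Phi_0\ge4^{-k}$.

If $l_0>a$, choose any admissible $V_a$. At layer $l_0+1$, replace (10) by the bound $\Pi_lC_l\Pi_l+zI\succeq zI$. This gives

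$$\mathbb E[\Phi_1^{-1}\mid\mathcal G]\le z^{-k}\,\mathbb E[\det(V_{l_0}^\top V_{l_0})^{-1}\mid\mathcal G].$$

At each layer $a<l\le l_0$, apply Lemma 2 with $C=\Pi_l$, for which $\chi_k(\Pi_l)\ge s-4\ge s/8$. Each such layer costs another factor $z^{-k}$. The total number of these factors is $l_0-a+1\le2(l_0-a)$.

In both cases, (8), (11) and the bound $\det V_b^\top V_b\ge\Phi_n$ give

$$\mathbb E[\operatorname{vol}_r(J)^{-2}\mid\mathcal G]\le4^mz^{-2m(l_0-a)}\prod_{j=1}^n(z|T_j|)^{-|N_j|}.$$

Markov's inequality completes the proof. ∎

## E Caching Duality and the Proof of Lemma 4

A *gap* of neuron $i$ is a maximal interval of indices $j$ with $i\notin U_j$, provided that this interval does not contain $n$. Gaps of different neurons are counted separately. Select as many gaps as possible, subject to each index lying in at most $q$ selected gaps.

Let $K_j$ consist of $U_j$ and the neurons that have a selected gap containing $j$. These sets have the stated structural properties. An insertion occurs exactly at the end of an unselected gap.

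The selection problem has the linear relaxation

$$\max\Big\{\sum_gx_g:\ 0\le x_g\le1,\ \ \sum_{g\ni j}x_g\le q\ \text{ for }j<n\Big\}.$$

Its constraint matrix has consecutive ones in each column and is therefore totally unimodular. Both this program and its dual have integer optima (Schrijver, 1986, Chapter 19). The dual minimizes

$$q\sum_jy_j+\sum_g\Big(1-\sum_{j\in g}y_j\Big)_+$$

over $y\ge0$. An integer optimum can be truncated to the indicator of a set $\{j_1<\dots<j_N\}\subseteq[n-1]$. Hence the number of unselected gaps equals the number of gaps that meet this set, minus $qN$.

Put $j_{N+1}=n$. If $j_t$ is the last point of the set in a gap of neuron $i$, then $i\in U_j$ for some $j\in(j_t,j_{t+1}]$. Each neuron has at most one gap containing $j_t$. The family of intervals $(j_t,j_{t+1}]$ therefore gives the required bound. ∎

## F Proofs of Theorems 2 and 3

Put $c(l)=\log(1/(\tau\sqrt l))\ge0$. In Theorem 2, take $p=0$. Fix $\epsilon\in(p,1)$ and let $r=\lceil\epsilon m\rceil$. Implicit constants may depend on $\epsilon$ and on auxiliary parameters held fixed as $L\to\infty$.

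### F.1 A common schedule

Fix a small $\eta>0$ with $\epsilon':=\epsilon-15\eta>p$. Take $l_*$ large enough for Lemma 5 with $d=\eta^2$, and put $l_0=\max(a,l_*)$. After enlarging $l_*$ if necessary, we can choose integers $l_0<\dots<l_n=b$ with

$$1+\eta^2\le l_j/l_{j-1}\le1+4\eta^2.$$

Then $n=O(\log L)$. With high probability, $|R_{T_j}|\le5\eta m$ for every $j$.

Divide the intervals $T_j$ into consecutive groups. In each group, apply Lemma 4 with $U_j=R_{T_j}$ and $q=r-\lceil12\eta m\rceil$, and concatenate the resulting schedules. Each junction adds at most $m$ misses.

Put $s=\lceil\eta m\rceil$. The last cache of a group equals its request set. Thus, both within groups and at junctions,

$$|K_j\cup K_{j+1}|\le q+10\eta m\le r-s.$$

The other hypotheses of Lemma 3 hold with high probability. Indeed, $(n\omega)^2=O_{\mathbb P}(\log^4L)=o_{\mathbb P}(m)$. If $l_0>a$, then $|R_l|/m\to p_l\le p$ for each of the finitely many $l\in(a,l_0]$.

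Since $z|T_j|=\Theta(\tau^2l_j)$, Lemma 3 gives, with high probability,

$$-\log\operatorname{vol}_r(J)\le\sum_j|K_{j+1}\setminus K_j|\,\big(c(l_j)+O(1)\big)+O\Big(m+m(l_0-a)\log\frac1\tau\Big).\tag{12}$$

Consider a group covering $(l,l']$, where $\tau\sqrt{l'}\le\eta$. By (3) and Lemma 4, its number of internal misses is at most

$$m\sup\Big\{\sum_{t=1}^N(w(x_t)-\epsilon'):\ N\ge0,\ x_t>0,\ \sum_tx_t\le\log\frac{l'}l\Big\}.\tag{13}$$

### F.2 The volume in Theorem 2

Let $\Xi(\epsilon)=\max_{N\ge0}(f(N)-N\epsilon)$, with $N$ an integer. The maximum is attained because $f(N)\le\sqrt{N\Lambda}/\pi$. We claim that

$$\frac{-\log\operatorname{vol}_r(J)}{m\kappa}\longrightarrow\Xi(\epsilon)\quad\text{in probability}.\tag{14}$$

For the upper bound, use a single group. Eventually $l_0=a$ and $\tau\sqrt b\le\eta$. By concavity of $w$, the expression (13) is at most $m(\Xi(\epsilon')+o(1))$. We also have $c(l_j)=\kappa+O(1)$ and $\kappa\to\infty$. Apply (12) and let $\eta\to0$.

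For the lower bound, fix $N\ge1$ and cut $(a,b]$ into $N$ intervals of logarithmic length $\Lambda/N+o(1)$. By Lemma 5, each has $(w(\Lambda/N)+o_{\mathbb P}(1))m$ requested neurons. Lemma 1 bounds the left side of (14) below by $(f(N)-N\epsilon)_+-o_{\mathbb P}(1)$. Optimizing over $N$ proves (14).

### F.3 The volume in Theorem 3

Write $\Lambda=\log(b/(a+1))\to\infty$ and $\bar c=\kappa/\Lambda$. Since $c$ is affine in $\log l$ and $c(b)\ge0$,

$$\kappa=\int_{a+1}^bc(l)\,\frac{dl}l,\qquad \bar c\ge\Lambda/4,\qquad 0\le c(l)\le2\bar c\quad(a+1\le l\le b).$$

We prove (14) with

$$\Xi(\epsilon)=\sup_{x>0}\frac{(w(x)-\epsilon)_+}x.$$

For the upper bound, divide the intervals with $l_j\le\eta^2b$ into $O(\sqrt\Lambda)$ groups, each of logarithmic length $O(\sqrt\Lambda)$. Make each of the $O(1)$ remaining intervals its own group.

By (13), a group covering $(l,l']$ has at most $m\,\Xi(\epsilon')\log(l'/l)$ internal misses. Within a group, $c$ varies by $O(\sqrt\Lambda)$. The internal misses therefore contribute at most

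$$m\,\Xi(\epsilon')\kappa+O\big(m(\Lambda^{3/2}+\bar c)\big)$$

to (12). The junctions contribute $O(m\sqrt\Lambda\,\bar c)$. If $a\to\infty$, then eventually $l_0=a$. If $a$ is fixed, then $(l_0-a)\log(1/\tau)=O(\bar c)$. All these errors are $o(m\kappa)$. Letting $\eta\to0$ proves the upper bound.

For the lower bound, fix $x,\eta>0$ and take $l_*$ sufficiently large. Put $l_0=\max(a,l_*)$, and cut $(a,b]$ at those points $l_j=\lceil l_0e^{jx}\rceil$ that do not exceed $\eta^2b$. With high probability, every interval between consecutive cut points has at least $(w(x)-3\eta)m$ requested neurons, by Lemma 5. Comparison with the integral gives

$$\sum_{j\ge1}\log\frac1{\tau\sqrt{l_j-l_{j-1}}}\ge\sum_{j\ge1}c(l_j)\ge\frac\kappa x-O(\bar c+\Lambda).$$

In Lemma 1 we have $Z=O_{\mathbb P}(\Lambda)=o_{\mathbb P}(\kappa)$. The left side of (14) is thus at least $(w(x)-\epsilon-3\eta)_+/x-o_{\mathbb P}(1)$. Let $\eta\to0$ and optimize over $x$.

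### F.4 From volumes to singular values

The numbers $Y_j=\kappa^{-1}\log(1/\sigma_j(J))$ are nonincreasing in $j$. Statement (14) says that

$$\frac1m\sum_{j>\lceil\epsilon m\rceil}Y_j\longrightarrow\Xi(\epsilon)\qquad(p<\epsilon<1).$$

Bound $Y_{\lceil\epsilon m\rceil}$ between the averages of the $\delta m$ terms on either side of it, and let $\delta\to0$. This shows that $Y_{\lceil\epsilon m\rceil}\to-\Xi'(\epsilon)$ in probability wherever the convex function $\Xi$ is differentiable.

In Theorem 2, $f$ is strictly concave and its increments decrease to zero. Hence

$$-\Xi'(\epsilon)=\#\{N\ge1:f(N)-f(N-1)>\epsilon\}.$$

This is the decreasing quantile function of the stated law.

In Theorem 3, we can write $\Xi(\epsilon)=\sup_{y\ge0}(yw(1/y)-y\epsilon)$. The function $yw(1/y)$ is strictly concave, and its derivative $\psi$ decreases from $1/2$ to $0$. Thus $-\Xi'(\epsilon)=\psi^{-1}(\epsilon)$ for $\epsilon<1/2$, and $\Xi'(\epsilon)=0$ for $\epsilon>1/2$.

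If $a$ is fixed, then $\dim\ker J\ge|R_{a+1}|=(p+o_{\mathbb P}(1))m$, so the quantiles with $\epsilon<p$ equal $+\infty$. In both cases, (14) gives $\dim\ker J\le\lceil\epsilon m\rceil$ with high probability for every $\epsilon>p$. This proves the statement about the kernel.

Convergence of the quantiles at almost every $\epsilon$ proves both limit laws. ∎

## G Sharpness of the Range of $\tau$ and the Proof of Theorem 4

Use Appendix F.1 with $p=0$ and $r=\lceil\epsilon m/2\rceil$, making each interval its own group. Here $l_0=a$ eventually, $n=O(1)$ and $c(l_j)=O(1)$. Thus (12) gives $\operatorname{vol}_r(J)\ge e^{-O(m)}$ with high probability. On the other hand,

$$\operatorname{vol}_r(J)\le\sigma_{\lceil\epsilon m\rceil}(J)^{\lceil\epsilon m\rceil-r}\exp(\|J\|_F^2/2),$$

and $\|J\|_F^2=O_{\mathbb P}(m)$ by (6). Taking logarithms and dividing by $m$ proves the theorem. ∎
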